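# Sparse Recovery along Curves of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Brownian sensing observes a sparse function along a curve, and its accuracy is governed by the length of the curve and by the conditioning of the features on it. For the Fourier basis of bandwidth $T$ in dimension $d$, the standard choice is a straight segment of length about $T^{d-1}$. We determine how much is gained by letting the curve bend. If the curvature is at most $\gamma\le S^{1/d-\varepsilon}$, the shortest curve on which all $S$-sparse functions are well conditioned has length of exact order
$$\min\big\{T^{d-1},\ (S^2/\gamma)^{(d-1)/(2d-1)}\big\}.$$
There is no logarithmic factor, and $T=\infty$ is allowed. In particular, one curve in the two-dimensional torus, of curvature at most 1 and length $O(S^{2/3})$, nearly preserves the norm of every $S$-term trigonometric polynomial of every degree. At $\gamma=S^{1/d}$ the formula fails by at least a power of $\log S$.

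## 1 Introduction

Let $f$ be an unknown function on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, of the form
$$f(x)=\sum_\xi\alpha_\xi\,e(\xi\cdot x),\qquad e(t)=e^{2\pi it}.$$
The frequencies range over $\{0,\dots,T-1\}^d$, or over $\mathbb Z^d$ when $T=\infty$, and at most $S$ coefficients are non-zero.

Carpentier, Maillard and Munos [1] recover $\alpha$ from stochastic integrals of $f$ along a curve $\mathcal C$. Their bound involves the length $l$ of $\mathcal C$ and the condition number of the Gram matrix $V_{\mathcal C}$ of the features for arc length. Since $\alpha$ is sparse, we use the restricted condition number
$$\kappa_S(\mathcal C)=\nu_{\max}/\nu_{\min},$$
where $\nu_{\max}^2$ and $\nu_{\min}^2$ are the supremum and the infimum of $\frac1l\int_{\mathcal C}|f|^2$ over $S$-sparse $\alpha$ with $\|\alpha\|_2=1$.

For the Fourier basis, [1] uses a straight segment, and points out that physical devices restrict the shape of the curve. This suggests a question: *what does a small amount of bending buy?* A curve has curvature at most $\gamma$ if its unit tangent is $\gamma$-Lipschitz in arc length. It need not be closed or simple. For fixed $\kappa>1$, we study
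$$\ell(S,T,\gamma)=\inf\{l:\ \mathcal C\text{ has curvature at most }\gamma\text{ and }\kappa_S(\mathcal C)\le\kappa\}.$$

**The proposed method.** Our curve is built on two ideas.

- Uniform bounds for random sampling normally lose logarithms. Upper bounds do not when the samples are polynomially sparse, as in Bourgain's $\Lambda(p)$ theorem. We therefore divide the curve into many thinly spread runs, each with its own direction.
- A run can misjudge the norm of $f$ only if many frequencies lie in a slab orthogonal to its direction. Slabs of different directions barely overlap, so each part of the spectrum is misjudged by at most one run.

**Contribution:** Theorem 4 determines $\ell(S,T,\gamma)$ up to constants for $\gamma\le S^{1/d-\varepsilon}$. Its main content is a two-sided restricted isometry that is uniform over all supports in $\mathbb Z^d$ and loses no logarithm. Theorem 5 shows that $\varepsilon>0$ is necessary.

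**Outline:** Section 2 reviews earlier work. Section 3 describes the curve and states the results, which Section 4 discusses. All proofs are in the supplementary material that follows the conclusion.

## 2 Relation to existing results

One line of work concerns curves that sample a whole band of frequencies. There are bounds for mobile sampling [2], for Marcinkiewicz–Zygmund curves [3] and for quadrature curves [4]. On the torus the exact problem is solved, and the optimal curve has the direction used in [1].

**Theorem 1 (Ehler, 2026 [5])** *A closed curve on which the $T^d$ Fourier features are orthonormal for normalized arc length has length at least $\big((T^{2d}-1)/(T^2-1)\big)^{1/2}$. The segment $t\mapsto t(1,T,\dots,T^{d-1})$, $0\le t\le1$, attains this bound.*

The sparse frequency sets also treated in [5] are fixed in advance. For unknown supports, a second line of work samples at isolated points.

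**Theorem 2 (Burstein, Iosevich & Krause, 2026 [6])** *If $C_\delta S\log(2S)\log(2eT^d/S)\le N\le T^d/2$, then $N$ random rows of the discrete Fourier matrix, once normalized, have restricted isometry constant of order $S$ at most $\delta$ with high probability.*

In magnetic resonance imaging, such points are joined by a tour [7], which is then adapted to the acceleration limits of the scanner [8]. The cost of a constrained tour is known.

**Theorem 3 (Savla, Bullo & Frazzoli, 2006 [9])** *For $d=2,3$ and a fixed curvature bound, the shortest tour through $N$ uniform random points has length of order $N^{1-1/(2d-1)}$ with high probability.*

Joining random samples thus leads to the length $(S\log S\,\log(T^d/S))^{1-1/(2d-1)}$, which is unbounded in $T$. It also controls only the samples, and not $V_{\mathcal C}$. Limits on undersampling along spirals are proved in [10]. We know of no earlier matching bounds for unknown supports under a curvature constraint.

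Several of our tools are borrowed. Lemma 1 is a version, for non-identically distributed points, of the selection estimates of Bourgain [11] and Talagrand [12], and its proof uses the descent method of [6, 13]. The tube intersection estimates follow Fefferman's $L^4$ argument [14]. Randomizing a measure one scale at a time is standard in fractal restriction theory [15, 16]. The lower bound in Theorem 4 is a Knapp example. Theorem 5 uses Szemerédi's cube lemma [17], and additive structure was used to obstruct universal sampling in [18].

## 3 The "runs and turns" construction

Fix $0<\varepsilon\le1/d$ and $0<\gamma\le S^{1/d-\varepsilon}$. Constants $c,C$ depend only on $d$, $\varepsilon$ and their subscripts. A constant $A\ge1$ is chosen last. The notation $o(1)$ refers to $S\to\infty$ with $A$ fixed, uniformly in $\gamma$ and $f$.

**A change of scale.** Define $a,r,w$ by $r=\gamma a^2/6$, $ar^{d-1}=1/S$ and $w=r/a$. Then
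$$aS=r^{1-d}=(6S^2/\gamma)^{\frac{d-1}{2d-1}},\qquad w\le S^{-\varepsilon/2},\qquad r\le S^{-1/d}.\tag{1}$$
Write $x=(u,x')\in\mathbb R\times\mathbb R^{d-1}$. For a vector $v\in[0,1]^{d-1}$ to be chosen, put
$$\mathcal A(u,x')=(au,\ auv+rx').$$
We identify $f$ with $f\circ\mathcal A$, which is periodic under the lattice $\mathcal L=\mathcal A^{-1}\mathbb Z^d$ of covolume $S$. Let $\lambda$ be $1/S$ times the counting measure on the dual lattice. Then
$$f(x)=\int\hat f(\xi)e(\xi\cdot x)\,d\lambda(\xi),\qquad \|f\|^2:=\int_{\mathbb R^d/\mathcal L}|f|^2=\|\hat f\|_{L^2(\lambda)}^2=S\|\alpha\|_2^2 .$$
The function $f$ is *sparse* if $\lambda(\operatorname{supp}\hat f)\le1$. The curve will be the image under $\mathcal A$ of a graph over an interval of length about $AS$.

**The parameters.** Let $L$ be the largest power of $2^8$ not exceeding $S^{c_0}$, and put
$$J=L^{2d-2-1/8},\qquad P=L^{4d+2},\qquad D=P^{4d+14},\qquad n=\lceil AS/(JL)\rceil .$$
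Here $c_0=c_0(d,\varepsilon)>0$ is so small that $D^4\le S^{\varepsilon/2}$. Let $t_k=2^{12d(k+1)}$, and let $k_0$ be the largest integer with $t_{k_0}^4\le L$. Then $2^{k_0}\ge S^c$ for large $S$.

**The random wiggles.** Take a smooth function $\vartheta$ supported in $(-1,2)$ and equal to 1 on $[0,1]$, and independent uniform variables $\mathsf u_i\in[0,1]$. Let each coordinate of $Z:\mathbb R\to\mathbb R^{d-1}$ be a small constant times a sum of $2d+4$ copies of
$$\cos\Big(2\pi\sum_{i\in\mathbb Z}\mathsf u_i\vartheta(t-i)\Big),$$
all copies being independent. For each $t$ the inner sum is uniform modulo 1. The following properties result.

- $Z$ and its first three derivatives have norm at most $1/2$.
- $Z(t)$ has a density $\phi$ that does not depend on $t$. By the decay of the Bessel function $J_0$, $|\hat\phi(\eta)|\le C(1+|\eta|)^{-d-2}$.
- For an interval $I$ of length at most 1, the restrictions of $Z$ to the intervals $I+4i$ are independent.

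The $\mathsf u_i$ may also be repeated with a period divisible by 4. Independence then holds within one period.

Let $h_k(u)=8^{-k}Z_k(2^ku)$ for $k\ge0$, with independent copies $Z_k$ of $Z$. For $k<k_0$ we make $h_k$ periodic with period $t_k$. Write $h_{<k}=\sum_{i<k}h_i$ and $h=\sum_ih_i$, so that $|h|,|h'|,|h''|\le1$. The density $\phi_k$ of $\sum_{i\ge k}h_i(u)$ satisfies
$$\|\phi_k\|_\infty\le C8^{(d-1)k},\qquad\|\nabla\phi_k\|_\infty\le C8^{dk},\qquad\text{where }8^{dk_0}\le L^{1/16}.\tag{2}$$

**The skeleton.** The parameter interval starts at 0 and contains $2J$ *turns* of length $D$. After $J$ of them, chosen below, we insert a *run* of length $nL$. Let $y^0$ be the $C^1$ function that starts with zero value and slope, and has second derivative $3e_1$ on turns and 0 on runs. The run $I_j$ following turn $j$ has slope $s_j=3jDe_1$.

Let $z$ be $C^1$ and 1-periodic, with $z''=e_1$ on $(0,\frac12)$ and $z''=-e_1$ on $(\frac12,1)$. The skeleton is
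$$y(u)=y^0(u)+L^2(z+Z)(u/L),$$
and **the curve is $u\mapsto\mathcal A(u,y(u)+h(u))$**.

An *arc* is a whole turn, or an interval between consecutive multiples of $L/2$ inside a run. On an arc $y_1''$ has constant sign, and
$$|y_1''|\ge\tfrac12,\qquad|y''|\le5,\qquad|y'''|\le1/L\ \text{ away from multiples of }L/2.\tag{3}$$

For a set $E$ of parameters, averaging over the wiggles of level at least $k$ turns the measure $du$ on the graph into the density
$$\sigma_k[y,E](u,x')=1_E(u)\,\phi_k\big(x'-y(u)-h_{<k}(u)\big).$$
It is supported in the tube $U(E)=\{u\in E,\ |x'-y(u)|\le1\}$. We abbreviate $\sigma_E=\sigma_{k_0}[y,E]$ and $\bar y=y+h_{<k_0}$.

### 3.1 Properties of the construction

Throughout, $S$ is large. Given $q\ge4$, call a function $W$ on $\mathbb R^d$ *admissible* if $0\le W\le1$ and $\int W^{q/(q-2)}\le1$.

**One arc.** The first bound does not depend on the length of the arc.

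**Proposition 1** *There are $q=q(d)\ge4$ and realizations of $h_0,\dots,h_{k_0-1}$ such that, for every possible skeleton, arc $I$, admissible $W$ and function $g$,*
$$\int_{\mathbb R^d}W\,|\widehat{g\sigma_I}|^2\le C\int|g|^2\sigma_I .$$

**The directions.** With these wiggles fixed, we choose $v$ and the runs.

**Proposition 2** *The vector $v$ and the $J$ runs can be chosen so that*

*(i) $\mathcal L$ has no non-zero vector of length at most $D^4$;*

*(ii) for every run and every non-negative $\mathcal L$-periodic function $\Phi$,*
$$\mathbb E\int_{I_j}\Phi(u,\bar y(u))\,du=(1+o(1))\frac AJ\int_{\mathbb R^d/\mathcal L}\Phi .$$

**One run.** With these choices fixed, the next two statements hold with probability $1-o(1)$ over $Z$.

**Proposition 3** *If $E$ is a run or the union of all turns, then $\int|f|^2\sigma_E\le C\|f\|^2$ for every sparse $f$. The constant does not depend on $A$.*

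Put $\Theta_j=\{(\xi_0,\xi'):|\xi_0+s_j\cdot\xi'|\le P,\ |\xi'|_\infty\le P\}$ and $\beta=P^{-d-4}$. A sparse $f$ is *$j$-light* if its spectrum has $\lambda$-measure at most $3^d\beta$ in every translate of $\Theta_j$.

**Proposition 4** *For every run and every $j$-light $f$, $\ \int|f|^2\sigma_{I_j}=(1+o(1))\frac AJ\|f\|^2$.*

### 3.2 Main result

**Theorem 4 (Main result)** *Let $d\ge2$, $\varepsilon>0$ and $\kappa>1$. There are positive constants $c_*,C_*,S_0$, depending only on $d,\varepsilon,\kappa$, such that whenever $S_0\le S\le T^d\le\infty$ and $0<\gamma\le S^{1/d-\varepsilon}$,*
$$c_*\ \le\ \frac{\ell(S,T,\gamma)}{\min\{T^{d-1},\,(S^2/\gamma)^{(d-1)/(2d-1)}\}}\ \le\ C_* .$$

At $\gamma=S^{1/d}$ and $T=\infty$ the formula would give $S^{1-1/d}$. No curve achieves this.

**Theorem 5** *Let $T=\infty$ and $S\ge S_0(d,\kappa)$. Every rectifiable curve with $\kappa_S(\mathcal C)\le\kappa$ has length at least $S^{1-1/d}(\log S)^{c}$, where $c=c(d)>0$.*

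## 4 Discussion

### 4.1 Comparison with known results

**The order of the bound.** For fixed curvature and large bandwidth the optimal length is $S^{1-1/(2d-1)}$, the order in Theorem 3 of a tour through only $S$ points. Both logarithms of Theorem 2 disappear. No finite set of points works for $T=\infty$: by Dirichlet's approximation theorem, two distinct characters almost agree on it.

**When the straight segment is optimal.** In the range of Theorem 4, the segment of [1] is optimal up to constants exactly when $\gamma\lesssim S^2/T^{2d-1}$. Above this threshold the bandwidth plays no role.

**Brownian sensing.** The $M$ rows of the sensing matrix in [1] are independent Gaussian vectors with covariance $V_{\mathcal C}/M$. If $\kappa_{2S}(\mathcal C)$ is close to 1, the concentration argument of [19] makes this matrix, divided by $\sqrt l$, a restricted isometry once $M\ge CS\log(eT^d/S)$. The same curve therefore serves for every $T$.

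### 4.2 Scope of the result

The lower bounds use $\nu_{\max}$. They do not exclude shorter curves that only bound $\nu_{\min}$ from below. The constants of the construction are large, and we have not optimized them. The exact order for $\gamma\ge S^{1/d-o(1)}$ is not determined here.

## Conclusion

Below curvature $S^{1/d-\varepsilon}$, a single short, nearly straight piece of the curve already gives the correct lower bound on its length. Spreading the curve over many directions attains this bound for all supports and bandwidths at once. At curvature $S^{1/d}$, additive structure forces an extra logarithmic factor.

## Supplementary material

### A Two sampling lemmas

In this section $q\ge4$ is arbitrary and $p=q/(q-1)$.

**Lemma 1** *Let $H\ge3$ and let $\mu$ be a finite measure on $[-H,H]^d$. Let $X_i$ be at most $H$ independent random points in a fixed cube of side $H$. A point may be absent, in which case it contributes 0 to sums. For $f(x)=\int F(\xi)e(\xi\cdot x)\,d\mu$, put*
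$$[f]=\mu(\mathbb R^d)^{1/q}\|F\|_{L^p(\mu)},\qquad Y(f)=\sum_i|f(X_i)|^2 .$$
*Given $0<\delta\le1$ and $1\le b\le\log H$, there is a random variable $R\ge0$ with $\mathbb Ee^R\le2$ such that, for all $f$,*
$$|Y(f)-\mathbb EY(f)|\le\delta\,\mathbb EY(f)+C_q\delta^{-3}(R+\log H)[f]^2,\tag{4}$$
$$Y(f)\le Ce^b\,\mathbb EY(f)+C_qb^{-1}(R+\log H)[f]^2.\tag{5}$$

*Proof.* Normalize so that $\mu$ is a probability measure and $\|F\|_p=1$. Then $|f|\le1$ and $|\nabla f|\le CH$. Rounding the points to a grid of mesh $H^{-3}$ changes $Y$ by $O(1/H)$. Since $e^b\le H$, we may assume that they lie on this grid.

View $L^p(\mu)$ as a real space. Let $\Psi=\|\cdot\|_p^2$ and
$$\mathcal D(F,G)=\Psi(F)-\Psi(G)-\langle\nabla\Psi(G),F-G\rangle .$$
The map $\nabla\Psi:L^p\to L^q$ is a bijection, and uniform convexity [20] gives $\mathcal D(F,G)\ge(p-1)\|F-G\|_p^2$.

Start from $G=0$, write $g(x)=\int G(\xi)e(\xi\cdot x)d\mu$, and put $\theta=\delta/100$. We run phases $j=0,1,\dots$ with tolerance $\epsilon_j=\theta2^{-j}$. While some grid point $x$ has $|f(x)-g(x)|>\epsilon_j$, choose $\iota\in\{\pm1,\pm i\}$ with $\operatorname{Re}\iota(f-g)(x)\ge\epsilon_j/2$. The functional $\mathfrak z:G\mapsto\operatorname{Re}\iota g(x)$ has norm at most 1. Replace $G$ by the $G'$ with
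$$\nabla\Psi(G')=\nabla\Psi(G)+(p-1)\epsilon_j\,\mathfrak z .$$
With $N=\|G'-G\|_p$,
$$\mathcal D(F,G)-\mathcal D(F,G')=\mathcal D(G',G)+(p-1)\epsilon_j\,\mathfrak z(F-G')\ge(p-1)\big(N^2+\tfrac12\epsilon_j^2-\epsilon_jN\big)\ge\tfrac{p-1}4\epsilon_j^2 .$$
As $\mathcal D(F,0)=1$, the numbers $m_j$ of steps in the phases satisfy $\sum_j4^{-j}m_j\le C_q\theta^{-2}$.

Record each pair $(x,\iota)$ and each end of a phase. The record through phase $j$ is a word $\mathsf w_j$ in an alphabet of size $\mathfrak a\le H^C$, and
$$\sum_j4^{-j}|\mathsf w_j|\le C_q\theta^{-2}.\tag{6}$$

Let $g_j$ be the approximation after phase $j$. Put $v_j(x)=|g_j(x)|^2$ if $j$ is the first index with $|g_j(x)|>2^{-j}$, and $v_j(x)=0$ otherwise. On the grid,
$$0\le v_j\le9\cdot4^{-j},\qquad\Big||f|^2-\sum_jv_j\Big|\le3\theta\sum_jv_j .$$
The function $v_j$ is determined by $\mathsf w_j$.

For a possible record $\mathsf w$ through phase $j$, put $V_{\mathsf w}=\frac{4^j}9\sum_iv_j(X_i)$. This is a sum of independent variables in $[0,1]$, so $\mathbb E\exp(sV_{\mathsf w}-(e^s-1)\mathbb EV_{\mathsf w})\le1$ for real $s$. Define
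$$R=\sup_{\mathsf w,\ s\in\{\theta,-\theta,b\}}\big(sV_{\mathsf w}-(e^s-1)\mathbb EV_{\mathsf w}-|\mathsf w|\log(4\mathfrak a)\big)_+ .$$
Then $\mathbb Ee^R\le1+3\sum_{m\ge1}4^{-m}=2$. Multiply the inequality for $\mathsf w_j$ by $9\cdot4^{-j}$, sum over $j$, and use (6). For $V=\sum_{i,j}v_j(X_i)$ we get
$$sV-(e^s-1)\mathbb EV\le C_q\theta^{-2}(R+\log H).$$
The values $s=\pm\theta$ give (4), and $s=b$ gives (5). ∎

We will localize in frequency as follows. Let $\Theta=[-B,B]^d$, and let $f_\zeta$ be the part of $f$ with spectrum in $\zeta+\Theta$. Expanding the square gives
$$\frac1{|\Theta|}\int|f_\zeta|^2d\zeta=|f|^2*\mathcal K,\qquad\int|\tau|^{1/2}\mathcal K(\tau)\,d\tau\le CB^{-1/2},\tag{7}$$
where $\mathcal K=|\Theta|^{-1}|\widehat{1_\Theta}|^2$ is the Fejér kernel. Multiplication by a character moves the spectrum of $f_\zeta$ into $2\Theta$ without changing $|f_\zeta|$. One application of Lemma 1 therefore covers all $\zeta$.

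Once Proposition 2(i) holds, we also have
$$\lambda(\mathcal B)\le C|\mathcal B|\quad\text{for every convex set }\mathcal B\text{ containing a ball of radius }D^{-4}.\tag{8}$$
For such a ball centred at $\zeta$, apply Parseval's identity on $\mathbb R^d/\mathcal L$ to $e(\zeta\cdot x)1_{|x|\le cD^4}$. The general case follows by covering.

**Lemma 2** *Let $\mu$ be Lebesgue measure, or let $\mu=\lambda$ and assume Proposition 2(i). Let $H\ge2^{k+2}$. Fix $h_{<k}$, an $H$-Lipschitz function $y$, and an interval $I$ of length at most $H$, equal to one period of $h_k$ if $k<k_0$. Write $\sigma_i=\sigma_i[y,I]$. With probability at least $1-1/H$ over $h_k$, every $f(x)=\int\hat f(\xi)e(\xi\cdot x)\,d\mu$ satisfies*
$$\Big|\int|f|^2(\sigma_{k+1}-\sigma_k)\Big|\le2^{-k/6}\int|f|^2\sigma_k+C_q2^{-k/2}H^{C_1/q}\|\hat f\|_{L^p(\mu)}^2,$$
*where $C_1$ depends only on $d$.*

*Proof.* By density, assume that $\hat f$ is bounded with compact support. By Hausdorff–Young, the $L^4$ norm of $f$ on any unit cube is at most $\|\hat f\|_p$.

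For $i=k,k+1$, the function $\sigma_i-\sigma_i(\cdot-\tau)$ is supported in $H^C$ unit cubes. By (2), its $L^2$ norm is at most $H^C|\tau|^{1/2}$. Take $B=H^{C'}$ in (7), with $C'=C'(d)$ large. Replacing $|f|^2$ by $|f|^2*\mathcal K$ then changes $\int|f|^2\sigma_i$ by at most $H^{-1}\|\hat f\|_p^2$. Since $p\le2$, we have $|\Theta|^{-1}\int\|\hat f_\zeta\|_p^2d\zeta\le\|\hat f\|_p^2$. It thus suffices to treat $f$ with spectrum in $2\Theta$, where $\mu(2\Theta)\le CB^d$.

For such $f$,
$$\int|f|^2\sigma_{k+1}=\int_0^{2^{2-k}}\!ds\int\phi_{k+1}(\tau')\,d\tau'\sum_{u\in I\cap(s+2^{2-k}\mathbb Z)}\big|f\big(u,\,y(u)+h_{<k+1}(u)+\tau'\big)\big|^2 .$$
The expectation is $\int|f|^2\sigma_k$, and the points in each sum are independent. Apply (4) to each sum, with $\delta=2^{-k/6}$ and a power of $H$ in place of $H$, and integrate. The additive error is at most
$$C_q2^{-k/2}(\bar R+\log H)B^{2d/q}\|\hat f\|_p^2,$$
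where $\bar R$ is the average of the variables $R$. By Jensen's inequality $\mathbb Ee^{\bar R}\le2$, so $\bar R\le\log(2H)$ with probability at least $1-1/H$. Finally, $\log H\le qH^{1/q}$. ∎

### B Proof of Proposition 1

For an arc $I$ and $\tau=(\tau_0,\tau')$,
$$|U(I)\cap(\tau+U(I))|\le C/|\tau_0| .\tag{9}$$
Indeed, a point of the intersection satisfies $|y_1(u)-y_1(u-\tau_0)-\tau'_1|\le2$. By (3), the function inside is monotone in $u$, with derivative at least $|\tau_0|/2$ in absolute value.

For a bounded real function $\psi$, let $\|\psi\|_*$ be the supremum of $|\int|f|^2\psi|$ over all $f\in L^2(\mathbb R^d)$ with $\hat f=W^{1/2}F$, $W$ admissible and $\|F\|_2\le1$. Such $f$ satisfy $\|\hat f\|_2\le1$ and, by Hölder's inequality, $\|\hat f\|_p\le1$. The norm $\|\cdot\|_*$ is invariant under translations and shears, and $\|\psi\|_*\le\|\psi\|_\infty$.

Put $M_k=\|\sigma_k[y,I]\|_*$. We have $M_0\le C$, and by duality we must prove $M_{k_0}\le C$.

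**Step 1: one window.** Suppose that $h_{<k}$ has been chosen, with $k<k_0$. Apply Lemma 2 on $[0,t_k)$ to the parabolas $u\mapsto\mathbf cu^2/2$, where $\mathbf c$ ranges over a $t_k^{-3}$-net of the ball of radius 5. Take $H=Ct_k^{3d}$, larger than the size of the net, so that one realization of $h_k$ works for all of them. Fix this realization. Choose $q=q(d)$ so that $H^{C_1/q}\le C2^{k/3}$ for all $k$.

Divide an arc into windows $\Omega_m=[mt_k,(m+1)t_k)$. On each window, (3) shows that $y$ is within $2/t_k$ of an affine function plus a translate of one of these parabolas. By (2), this error changes the densities by at most $C8^{-k}$. Moreover, $h_0,\dots,h_k$ are $t_k$-periodic. Hence $\psi=\sigma_{k+1}[y,I]-\sigma_k[y,I]$ satisfies
$$\|\psi1_{\Omega_m}\|_*\le2^{-k/6}(M_k+C).\tag{10}$$

**Step 2: many windows.** Let $U$ be the tube over the even windows, and fix an admissible $W$. Define
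$$\mathcal TF=1_U\,(W^{1/2}F)^\vee,\qquad G=\mathcal T\mathcal T^* .$$
The operator $G$ has kernel $\check W(x-\tilde x)$ on $U\times U$. Let $G_0$ be its block-diagonal part with respect to the windows. Both are positive contractions.

Distinct even windows are at distance at least $t_k$, and $\|W\|_2\le1$. By (9),
$$\|G-G_0\|_{HS}^2\le\int_{|\tau_0|\ge t_k}|\check W(\tau)|^2\,|U\cap(\tau+U)|\,d\tau\le C/t_k .$$
Operator monotonicity of the square root gives $\|G^{1/2}-G_0^{1/2}\|\le Ct_k^{-1/4}$. Apply the polar decomposition to $\mathcal T$, and then to its restriction to each window:
$$\|\mathcal T^*\psi\mathcal T\|=\|G^{1/2}\psi G^{1/2}\|\le\|G_0^{1/2}\psi G_0^{1/2}\|+Ct_k^{-1/4}\|\psi\|_\infty\le\max_m\|\psi1_{\Omega_m}\|_*+C8^{-k}.$$
The same bound holds for the odd windows. With (10),
$$M_{k+1}\le(1+2\cdot2^{-k/6})M_k+C2^{-k/6}.$$
Thus $M_{k_0}\le C$. ∎

### C Proof of Proposition 2

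Take $v$ uniformly at random. The vectors of $\mathcal L$ are $(m_0/a,(m'-m_0v)/r)$ with $m\in\mathbb Z^d$. The non-zero ones with $m_0=0$ have length at least $1/r>D^4$. The probability that another one has length at most $D^4$ is at most
$$2aD^4(2rD^4)^{d-1}=2^dD^{4d}/S=o(1).$$

For (ii), consider a possible run starting at $u_j\in L\mathbb Z$. Use the coordinates $u=u_j+Lt$ and $x'=y^0(u)+L^2Y$. The expected measure is
$$L\,1_{[0,n]}(t)\,\phi(Y-\tilde z(t))\,dt\,dY,\qquad\tilde z(t)=z(t)+L^{-2}h_{<k_0}(Lt).$$
Here $\tilde z$ is 1-periodic and $|\tilde z'|,|\tilde z''|\le2$.

Take a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_i\chi(t-i)=1$, and put $\psi(t,Y)=\chi(t)\phi(Y-\tilde z(t))$. The expected measure divided by $L$ lies between the sums of $\psi(t-i,Y)$ over $1\le i\le n-1$ and over $0\le i\le n$. We show that the image of either sum on $\mathbb T^d$ has density $(1+o(1))n$. This suffices, because $nL/S=(1+o(1))A/J$.

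The Fourier coefficients at $\xi=(\xi_0,\xi')\in\mathbb Z^d$ with $\xi'=0$ describe the marginal of the first coordinate. Its density is a Riemann sum of step $1/(aL)$ for a function of total variation $O(1)$. It therefore equals $n+O(1+1/(aL))$. This is $(1+o(1))n$, since $aLn\ge S^{1/2}/J$ by (1).

For $\xi'\ne0$, put $\theta=aL(\xi_0+(v+ws_j)\cdot\xi')$ and $\eta=rL^2\xi'$. Two integrations by parts in $t$ and the decay of $\hat\phi$ bound the coefficient by
$$C(1+|\eta|)^{-d}(1+|\theta|)^{-2}\min\{n,\ 1/\operatorname{dist}(\theta,\mathbb Z)\}.$$
Let $\Sigma_j$ be the sum of these bounds. It depends only on $v$ and $j$. As $v\cdot\xi'$ is uniform modulo 1,
$$\mathbb E_v\Sigma_j\le\frac{C\log n}{aL\,(rL^2)^{d-1}}=\frac{CS\log n}{L^{2d-1}}\le CnL^{-1/8}\log n .$$
By Markov's inequality, with probability $1-o(1)$ at least $J$ of the $2J$ indices have $\Sigma_j\le nL^{-1/16}$. Fix such a $v$ that also satisfies (i), and insert the runs at $J$ of these indices. ∎

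### D Proof of Proposition 3

Here $q$ is the exponent of Proposition 1, and $\Delta=\|\phi_{k_0}\|_\infty\le CL^{1/16}$.

**Lemma 3** *Let $E$ be a disjoint union of intervals $I_{m,i}$, each contained in an arc, arranged in groups $m=1,\dots,M$. Let $Q=\mathbf B[-1,1]^d$ have diameter at most $CD^3$, and put $\omega=\mathbf B^{-\top}[-1,1]^d$. Assume that*

*(a) $U(I_{m,i})\subset x_{m,i}+Q$;*

*(b) the values of $y_1'$ on groups $m$ and $m'$ differ by at least $t$ when $|m-m'|\ge30$;*

*(c) every $\mathcal L$-periodic $f$ with spectrum in a translate of $\omega$ satisfies*
$$\sum_m\Big(\sum_i|f(x_{m,i})|^2-C|\omega|^{2/q}\|\hat f\|_p^2\Big)_+\le\eta\,|\omega|\,\|f\|^2 .$$
*Then every sparse $f$ satisfies $\int|f|^2\sigma_E\le C(1+\Delta\eta+\Delta Mt^{-1/2})\|f\|^2$.*

*Proof.* Let $\lambda(\Lambda)\le1$ and $\int|g|^2\sigma_E\le1$. Put $\Lambda_\zeta=\Lambda\cap(\zeta+\omega)$. By duality we must bound
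$$\int_\Lambda|\widehat{g\sigma_E}|^2d\lambda=\frac1{|\omega|}\int d\zeta\int_{\Lambda_\zeta}|\widehat{g\sigma_E}|^2d\lambda .$$

For $x=x_{m,i}+\mathbf B\mathbf a$ and $\xi=\zeta+\mathbf B^{-\top}\mathbf b$, with $\mathbf a,\mathbf b\in[-1,1]^d$,
$$e(-x\cdot\xi)=e(-x\cdot\zeta)\,e(-x_{m,i}\cdot(\xi-\zeta))\,e(-\mathbf a\cdot\mathbf b).$$
Expand the last factor in monomials $\mathbf a^\nu\mathbf b^\nu$, whose coefficients are absolutely summable. Apply Minkowski's inequality, use $|\mathbf b^\nu|\le1$, and absorb $\mathbf a^\nu$ into $g$. It remains to bound
$$\mathcal I=\frac1{|\omega|}\int d\zeta\int_{\Lambda_\zeta}\Big|\sum_{m,i}G_{m,i}(\zeta)\,e(-x_{m,i}\cdot(\xi-\zeta))\Big|^2d\lambda(\xi),\qquad G_{m,i}=\widehat{g\sigma_{I_{m,i}}} .$$

Put $W(\zeta)=(\lambda(\Lambda_\zeta)/|\omega|)^{1-2/q}$. By (8) and Fubini's theorem, $W/C$ is admissible. If $f$ has spectrum in $\Lambda_\zeta$ and $\|f\|=1$, then (c) and Hölder's inequality give
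$$\Big(\sum_i|f(x_{m,i})|^2\Big)^{1/2}\le(C|\omega|W(\zeta))^{1/2}+\epsilon_m,\qquad\sum_m\epsilon_m^2\le\eta|\omega| .$$
Dualizing, with $G_m=(\sum_i|G_{m,i}|^2)^{1/2}$, we obtain
$$\mathcal I\le C\int W\Big(\sum_mG_m\Big)^2+C\eta\sum_m\int G_m^2 .$$
By Plancherel's identity, the second term is at most $C\eta\Delta$.

Let $N_m^2=\sum_i\int|g|^2\sigma_{I_{m,i}}$, so that $\sum_mN_m^2\le1$. Proposition 1 gives $\int WG_m^2\le CN_m^2$. The pairs with $|m-m'|<30$ therefore contribute at most $C$ to the first term.

For the other pairs, $|U(I_{m,i})\cap(\tau-U(I_{m',i'}))|\le C/t$ for all $\tau$. This follows as in (9), because by (b) the function $y_1(u)+y_1(\tau_0-u)$ has derivative at least $t$ in absolute value on the relevant interval. Plancherel's identity and the Cauchy–Schwarz inequality inside the convolution give
$$\|G_{m,i}G_{m',i'}\|_2^2\le\frac Ct\,\|g\sigma_{I_{m,i}}\|_2^2\,\|g\sigma_{I_{m',i'}}\|_2^2 .$$
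Hence $\int WG_mG_{m'}\le\|W\|_2\|G_mG_{m'}\|_2\le C\Delta t^{-1/2}N_mN_{m'}$. These terms sum to at most $C\Delta Mt^{-1/2}$. ∎

**The turns.** Make each turn a group with a single interval. Take $Q=[-D^3,D^3]^d$, $M=2J$ and $t=D$. Conditions (a) and (b) follow from $|y'-(y^0)'|\le L$. Condition (c) holds with $\eta=0$, by Hölder's inequality and (8). Finally, $\Delta JD^{-1/2}=o(1)$.

**A run.** Cut $I_j$ into blocks of length $t=L^{3/4}$. Put the block starting at $u_0$ in group $\lfloor2y_1'(u_0)/t\rfloor$. These labels lie in a fixed range of $M\le CL^{1/4}$ integers. By (3), condition (b) holds, and each arc has at most one block in each group.

In each block pick an independent uniform parameter $u$, and take $(u,\bar y(u))$ as its point $x_{m,i}$. Then (a) holds with
$$Q=\{|u|\le t,\ |x'-s_ju|_\infty\le2tL\}.$$

Fix a group and a residue class of arcs modulo 8. The points that these arcs contribute to the group, possibly absent, are independent. Apply (5) with $\mu=\lambda|_{2\omega}$, $H=S^2$ and $e^b=L^{1/32}$. Over all runs there are at most $S$ such applications. With probability $1-o(1)$, all of them have $R\le\log H$, and then $(R+\log H)/b\le C$.

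By Proposition 2(ii), the expectations for one run add up to
$$\frac1t\,\mathbb E\int_{I_j}|f(u,\bar y(u))|^2du\le\frac{2A}{tJ}\|f\|^2 .$$
Since $|\omega|^{-1}\le Ct(tL)^{d-1}$, condition (c) holds with
$$\eta=CAL^{1/32}(tL)^{d-1}/J\le CAL^{-3/32}.$$
Thus $\Delta\eta\le CAL^{-1/32}$ and $\Delta Mt^{-1/2}\le CL^{-1/16}$. Both are $o(1)$, and Lemma 3 completes the proof. ∎

### E Proof of Proposition 4

Work on the event of Proposition 3. Shear the coordinates so that $s_j=0$ and $\Theta_j=[-P,P]^d$. Write $\sigma=\sigma_{I_j}$ and $U=U(I_j)$.

**Step 1: localization.** Translates of $f$ are sparse, and $1_U\le\int_{|\tau'|\le2}\sigma(\cdot-(0,\tau'))\,d\tau'$. So Proposition 3 bounds the integral of $|f|^2$ over any translate of $U$ by $C\|f\|^2$.

For $|\tau|\le1$, (2) gives
$$|\sigma-\sigma(\cdot-\tau)|\le CL^2|\tau|\,(1_U+1_{U+\tau}),$$
except where $u$ is within $|\tau|$ of an end of the run. There the two densities have mass $O(|\tau|)$, and $\|f\|_\infty\le\|f\|$. For $|\tau|>1$ we use Proposition 3 directly. In all cases
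$$\Big|\int|f|^2(\sigma-\sigma(\cdot-\tau))\Big|\le CL^2|\tau|^{1/2}\|f\|^2 .$$
By (7) with $B=P$, replacing $|f|^2$ by $|\Theta_j|^{-1}\int|f_\zeta|^2d\zeta$ changes $\int|f|^2\sigma$ by at most $CL^2P^{-1/2}\|f\|^2=o(1/J)\|f\|^2$.

**Step 2: sampling.** Write $\int|f_\zeta|^2\sigma$ as an integral, over $s\in[0,4L)$ and over $\tau'$ with density $\phi_{k_0}$, of sums over the independent points
$$(u,\bar y(u)+\tau'),\qquad u\in I_j\cap(s+4L\mathbb Z).$$
Apply (4) with $q=4$, $\delta=1/L$, $H=S^2$ and $\mu=\lambda|_{2\Theta_j}$. As in Lemma 2, with probability $1-o(1)$ the averaged variable $\bar R$ is at most $2\log S$ for every run. If $f$ is $j$-light, (8) gives
$$[f_\zeta]^2\le CP^{d/2}\beta^{1/2}\|f_\zeta\|^2=CP^{-2}\|f_\zeta\|^2 .$$
The additive error is therefore at most $CL^4P^{-2}\log S\,\|f_\zeta\|^2=o(1/J)\|f_\zeta\|^2$. By Proposition 2(ii), the mean is $(1+o(1))\frac AJ\|f_\zeta\|^2$. Integrate over $\zeta$, using $|\Theta_j|^{-1}\int\|f_\zeta\|^2d\zeta=\|f\|^2$. ∎

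### F Proof of Theorem 4

**Step 1: combining the runs.** Fix a skeleton satisfying Propositions 3 and 4. Let $f$ be sparse, with spectrum $\Lambda$ and $\|f\|=1$.

For each run, tile frequency space by translates of $\Theta_j$. Call a tile heavy if it contains a part of $\Lambda$ of $\lambda$-measure greater than $\beta$. There are at most $1/\beta$ heavy tiles. Let $\Lambda_j$ be the part of $\Lambda$ that they contain, and let $\Lambda_*$ be the set of frequencies belonging to at least two of the $\Lambda_j$.

For $j\ne j'$, the intersection of two tiles lies in a translate of $2(\Theta_j\cap\Theta_{j'})$. This convex set has volume at most $CP^d/D$ and contains a ball of radius $D^{-4}$. By (8),
$$\lambda(\Lambda_*)\le CJ^2\beta^{-2}P^d/D\le\beta .$$

Let $f_j$ be the part of $f$ with spectrum $\Lambda_j\setminus\Lambda_*$. These sets are disjoint, so $\sum_j\|f_j\|^2\le1$. The spectrum of $f-f_j$ has measure at most $\beta$ in every tile, so $f-f_j$ is $j$-light. Propositions 4 and 3 give
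$$\sum_j\int|f-f_j|^2\sigma_{I_j}=(1+o(1))\frac AJ\sum_j(1-\|f_j\|^2)=A+o(1),\qquad\sum_j\int|f_j|^2\sigma_{I_j}\le C .$$
The turns contribute at most $C$. Let $I$ be the whole parameter interval and put $\mathcal E_k=\int|f|^2\sigma_k[y,I]$. The triangle inequality in $L^2$ yields
$$|\mathcal E_{k_0}-A|\le C\sqrt A .$$

**Step 2: the remaining wiggles.** Apply Lemma 2 successively for all $k\ge k_0$, with $\mu=\lambda$ and $H=2^kS^2$. The failure probabilities sum to $o(1)$. Since $2^{k_0}\ge S^c$, we have $H\le2^{Ck}$. So a large exponent $q=q(d,\varepsilon)$ gives $H^{C_1/q}\le2^{k/3}$. Sparsity gives $\|\hat f\|_p\le1$. Hence, simultaneously for all sparse $f$ of norm 1,
$$|\mathcal E_{k+1}-\mathcal E_k|\le2^{-k/6}(\mathcal E_k+C).$$
These increments sum to $o(1)$. By continuity of $f$, the $\mathcal E_k$ converge to the integral over the graph. Therefore every sparse $f$ satisfies
$$\Big|\int_I|f(u,y(u)+h(u))|^2du-A\|f\|^2\Big|\le C\sqrt A\,\|f\|^2 .\tag{11}$$

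**Step 3: back to the torus.** The velocity of the curve is $a(1,v+w(y+h)')$. We have $|w(y+h)'|\le CD^{-4}JD=o(1)$, so the speed is constant up to a factor $1+o(1)$. The speed is at least $a$ and the acceleration is at most $6r$. The curvature is thus at most $6r/a^2=\gamma$.

By (11), $\kappa_S(\mathcal C)\le\kappa$ for $T=\infty$, and hence for every $T$, once $A$ and then $S$ are large enough. By (1), the length is at most $CAaS\le CA(S^2/\gamma)^{(d-1)/(2d-1)}$. For finite $T$, the segment of Theorem 1 has curvature 0, condition number 1 and length at most $2T^{d-1}$. This proves the upper bound.

**Step 4: the lower bound.** Let $g:[0,l]\to\mathbb R^d$ be the unit-speed lift of a curve with curvature at most $\gamma$ and $\kappa_S\le\kappa$. A single character shows that $\nu_{\min}\le1$, so $\nu_{\max}\le\kappa$. Put
$$\rho=\min\{T,(S^2/\gamma)^{1/(2d-1)}\},\qquad b=\rho^{d-1}/S .$$
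Then $\rho^d\ge S$, so $1/b\le\rho$. Also $\gamma b^2\rho\le1$. The symmetric convex body
$$\{\xi:\ |\xi|\le\rho/20,\ |\xi\cdot g'(0)|\le1/(20b)\}$$
has volume at least $cS$. By van der Corput's form of Minkowski's theorem, it contains a set $\Lambda$ of integer points with $cS\le|\Lambda|\le S$.

For $\xi\in\Lambda$ and $t\le\min(b,l)$, Taylor's formula gives $|\xi\cdot(g(t)-g(0))|\le1/10$. Thus $f(x)=\sum_{\xi\in\Lambda}e(\xi\cdot(x-g(0)))$ has modulus at least $|\Lambda|/2$ on this piece of the curve. Multiplication by a character moves its spectrum into $\{0,\dots,T-1\}^d$. Consequently
$$\kappa^2\ge cS\min(1,b/l).$$
For $S>\kappa^2/c$, this gives $l\ge c\kappa^{-2}\rho^{d-1}$. ∎

### G Proof of Theorem 5

Let $\mu$ be normalized arc length, and put $B=\max\{2,(l/S^{1-1/d})^{1/(d-1)}\}$. We may assume that $B\le\log S$. Let $K=K(d,\kappa)$ be a large constant. Take an odd integer $N\in[KBS^{1/d},2KBS^{1/d}]$, and index the grid cubes of side $1/N$ by $\mathbb Z_N^d$.

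**Step 1: a Hilbert cube.** The curve meets at most $C(lN+1)\le CN^dK^{1-d}$ grid cubes. So the set $E_0$ of cubes of mass at least $cK^{d-1}N^{-d}$ carries at least half of $\mu$. Testing $\nu_{\max}\le\kappa$ on a Dirichlet kernel with $\lfloor S^{1/d}\rfloor^d$ terms shows that each cube has mass at most $C\kappa^2/S$. Hence $E_0$ has density $\theta_0\ge c\kappa^{-2}(KB)^{-d}$.

Define $E_i=E_{i-1}\cap(E_{i-1}-a_i)$ successively. We require that neither $a_i$ nor $2a_i$ be a combination of $a_1,\dots,a_{i-1}$ with coefficients in $\{-2,\dots,2\}$. This excludes at most $5^i$ values. As long as $|E_{i-1}|\ge2\cdot5^i$, averaging over $a_i$ gives a choice with density $\theta_i\ge\theta_{i-1}^2/2$.

We can continue up to an index $k$ with $2^k\asymp\sqrt{\log S}$, because $(\theta_0/2)^{2^k}=S^{-o(1)}$. Thus $E_0$ contains a set
$$V=\Big\{a_0+\sum_{i=1}^k\epsilon_ia_i:\ \epsilon\in\{0,1\}^k\Big\},\qquad|V|=2^k .$$

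**Step 2: a compressible test function.** Let $f$ have frequencies in $\{0,\dots,N-1\}^d$ and interpolate $1_V$ at the centres of the cubes. Then
$$|\alpha_\xi|=N^{-d}\prod_i|1+e(\xi\cdot a_i/N)|,\qquad\|\alpha\|_2^2=2^kN^{-d}.$$
We use the inequality $|1+e(t)|\le\sqrt2\,(1+\frac12\cos2\pi t-\frac1{16}\cos^22\pi t)$. By the choice of the $a_i$, the mean over $\xi$ of the product of these majorants is the product of their means. This gives
$$\|\alpha\|_1\le N^{d/2}(31/32)^k\|\alpha\|_2 .$$
Split $\alpha$ into blocks of $S$ entries in decreasing order of modulus. The $\ell_2$ norms of the blocks sum to at most $\|\alpha\|_2+\|\alpha\|_1/\sqrt S$. Every translate of $f$ therefore has $L^2(\mu)$ norm at most
$$\kappa\big(1+(2KB)^{d/2}(31/32)^k\big)\|\alpha\|_2 .\tag{12}$$

**Step 3: a large translate.** By Parseval's identity, a shift of size at most $c/N$ changes the vector of grid values of $f$ by at most half its norm. So the integral of $|f|^2$ over the cubes of $V$ is at least $c\|\alpha\|_2^2$. The average of the translates of $\mu$ over $[-1/N,1/N]^d$ has density at least $cK^{d-1}$ on these cubes. Some translate of $f$ thus has $L^2(\mu)$ norm at least $cK^{(d-1)/2}\|\alpha\|_2$.

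Choose $K$ so that $cK^{(d-1)/2}\ge2\kappa$. Comparison with (12) gives $2KB\ge(32/31)^{2k/d}$. Hence $B\ge(\log S)^c$ for large $S$. ∎
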